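\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\rR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{H}_{\rm per}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\pagestyle{plain}
\begin{center}
{\large\textbf{The Largest Small-Noise MTLL of a Brownian Signal\\ at Given Measurement Power}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A Brownian motion is measured in white noise, and lock is lost when the estimation error leaves an interval. We maximize the small-noise exponent of the mean time to lose lock jointly over the estimator and over all bounded measurement functions $h(x,t)$ of given local mean power. In scaled units, the optimal causal exponent is the value $\kappa$ of an extremal problem for positive definite functions, with $0.735<\kappa<0.744$. The optimal noncausal exponent is $2\kappa$. A phase locked loop with a tuned sinusoid is therefore within $0.23$ dB of every causal system of this kind. When the lock interval is one period of $h$, the optimal exponent is $1/\sqrt2$, a gain of $0.91$ dB over the standard loop. For peak-limited measurements with memory or feedback the optimal causal exponent is $1$.
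\end{abstract}

\section{Introduction}
A tracking system consists of a measurement function, which maps the signal into a noisy channel, and an estimator. In filtering theory the measurement function is given. In synchronization and ranging it is a waveform that the designer chooses, subject to a power budget. When the noise is small, such a system fails through rare large errors, and it is judged by the mean time to lose lock (MTLL), the mean time until the error leaves a prescribed region. The MTLL of the phase locked loop (PLL) is classical \cite{Viterbi}, \cite{BS}. Large deviations of the conditional law, for a given measurement function, are studied in \cite{Hijab}, \cite{PZ}, \cite{RBA}.

Fischler and Schuss \cite{FS} asked for the causal or noncausal estimator with the longest MTLL. They argued, by matched asymptotics, that the minimum noise energy (MNE) filter is the best causal one, and inferred a potential gain of $12$ dB over the first order PLL. That figure is derived for cycle slips of the MNE smoother of a Brownian phase in \cite{EBS}. Zeitouni and Zakai \cite{ZZ} treated a related problem, in which the channel carries a locally linear function of the error. In these works the measurement function is fixed.

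The choice of waveform has been studied for correlation loops of prescribed structure \cite{Stiffler}, \cite{Layland}, which gives no bound for other estimators. The closest joint optimization that we know of is Merhav's \cite{Merhav}. He found the best large deviations exponent over all modulators of given power and all estimators of a \emph{constant} parameter. His bound refines the hypothesis testing method of Ziv and Zakai \cite{ZivZakai}, and orthogonal signals attain it. A moving signal poses a different problem. Two competing trajectories pass through all separations up to the width of the lock region, at any speed, so one waveform has to serve all these separations.

In this paper we solve the joint problem, to logarithmic accuracy, for a Brownian signal and a lock interval. In the scaled units of Section~\ref{sec:form}, the largest MTLL is $\exp\{(\Gamma+o(1))/\eps^2\}$, with $\Gamma$ given in the following table. Gains are in power, relative to the standard PLL, whose exponent is $2/\pi$.
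\begin{center}
\begin{tabular}{llcc}
measurements & estimator & $\Gamma$ & gain (dB)\\ \hline
$h(x,t)$, period $=$ lock width & causal or not & $1/\sqrt2$ & $0.91$\\
any $h(x,t)$ & causal & $\kappa$ & $1.24$ to $1.36$\\
any $h(x,t)$ & noncausal & $2\kappa$ & $7.26$ to $7.38$\\
with memory or feedback & causal & $1$ & $3.92$
\end{tabular}
\end{center}
The first three rows assume bounded $h$ of unit local mean power, and the last assumes unit peak power. Bandwidth is not restricted. The constant is
\begin{equation}\label{kappa}
\kappa=\sup_\mu\int_0^1\Big(\int\sin^2(\omega u)\,\mu(d\omega)\Big)^{1/2}du,
\end{equation}
where $\mu$ ranges over the probability measures on $[0,\infty)$, and $0.735<\kappa<0.744$. In particular, for a Brownian phase and the exit time of \cite{FS}, no estimator gains $12$ dB, even if $h(x,t)$ is redesigned.

\section{Formulation}\label{sec:form}
We take the model of \cite{FS} with zero drift,
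\[
dx=\eps\sigma\,dw,\qquad dy=h(x(t),t)\,dt+\eps\rho\,d\nu,\qquad x(0)=0,\quad y(0)=0,
\]
where $w$ and $\nu$ are independent standard Brownian motions. The signal $x$ is scalar, and $y$ may have any finite dimension. The lock region is $(-a,a)$ and the available power is $A^2$. Measure $x$, $h$, $t$, $y$ in the units $a$, $A$, $a\rho/(\sigma A)$, $a\rho/\sigma$, respectively. This gives $\sigma=\rho=a=A=1$ and replaces $\eps^2$ by $\eps^2\sigma\rho/(aA)$. From now on,
\begin{equation}\label{model}
dx=\eps\,dw,\qquad dy=h(x(t),t)\,dt+\eps\,d\nu,\qquad 0<\eps\le1.
\end{equation}
An exponent $\Gamma$ in these units means $\log{\rm MTLL}\sim\Gamma aA/(\eps^2\sigma\rho)$ in the original ones. A ratio $r$ of exponents is thus worth $20\log_{10}r$ dB of power, as in \cite{EBS}.

Fix $\ell>0$. Let $\cH$ be the class of bounded Borel functions $h:\rR\times\rR^+\to\rR^n$, with any $n$ and any bound, such that
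\begin{equation}\label{power}
\int_J\int_I|h(x,t)|^2\,dx\,dt\le(|I|+\ell)(|J|+\ell)
\end{equation}
for all bounded intervals $I\subset\rR$, $J\subset\rR^+$. This is what we call unit local mean power. It holds whenever $|h|\le1$. Let $\cP$ be the subclass with $h(x+2,t)=h(x,t)$, which corresponds to phase estimation.

An estimator $\hat x(t)$ is a Borel function of $t$ and of the trajectory $y(\cdot)$. It is causal if it uses only $y_0^t=\{y(s):s\le t\}$. It need not be continuous in $t$, although the estimators that we construct are. Put
\[
e(t)=x(t)-\hat x(t),\qquad \tau=\inf\{t:|e(t)|\ge1\}.
\]
The problem is to maximize $E\tau$ over $h$ and $\hat x$, both of which may depend on $\eps$. The conditional MTLL $\int_0^\infty\Pr\{\tau>t\,|\,y_0^t\}\,dt$ of \cite{FS} has mean $E\tau$. By Markov's inequality, our upper bounds on the exponent apply to it as well, in probability.

The benchmark is $h=(\cos\omega x,\sin\omega x)$, $0<\omega\le\pi$, with the PLL $d\hat x=-\sin(\omega\hat x)\,dy_1+\cos(\omega\hat x)\,dy_2$. Its error is a diffusion with generator $\eps^2\partial_e^2-\Psi'(e)\partial_e$, where $\Psi(e)=(1-\cos\omega e)/\omega$. Hence
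\begin{equation}\label{pll}
E\tau=\frac1{\eps^2}\int_0^1\!\int_0^u \exp\Big\{\frac{\Psi(u)-\Psi(v)}{\eps^2}\Big\}\,dv\,du,\qquad \eps^2\log E\tau\to\Psi(1).
\end{equation}
The standard PLL has $\omega=\pi$ and exponent $2/\pi$. The tuned PLL, with $\omega=7/3$, has exponent $0.7246\ldots$

\section{The extremal spectrum}\label{sec:spec}
Let $\mathcal M$ be the set of nonnegative measures on $[0,\infty)$ of mass $|\mu|\le1$. For $\mu\in\mathcal M$ put
\[
R_\mu(u)=\int\cos(2\omega u)\,\mu(d\omega),\qquad
g_\mu=\sqrt{\frac{1-R_\mu}2},\qquad \Phi(\mu)=\int_0^1g_\mu(u)\,du.
\]
Then $0\le g_\mu\le1$ and
\begin{equation}\label{gsq}
g_\mu^2(u)=\int\sin^2(\omega u)\,\mu(d\omega)+\frac{1-|\mu|}2 .
\end{equation}
Spreading the missing mass $1-|\mu|$ evenly over $\pi,2\pi,\ldots,K\pi$ changes $R_\mu$ by at most $(2K)^{-1/2}$ in $L^2(0,1)$, and $\Phi$ is continuous as a function of $R_\mu\in L^2(0,1)$. Also, every probability measure is a weak limit of finitely supported ones. Therefore $\kappa=\sup_{\mathcal M}\Phi$, and finitely supported probability measures approach this value. Taking $\mu=0$, we see also that
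\begin{equation}\label{comb}
\Phi\Big(\frac1K\sum_{k=1}^K\delta_{k\pi}\Big)\to\frac1{\sqrt2}\quad\mbox{as}\quad K\to\infty.
\end{equation}

The supremum over $\mathcal M$ is attained. Indeed, $\mathcal M$ is vaguely compact, and by the Riemann--Lebesgue lemma vague convergence of $\mu$ implies weak convergence of $R_\mu$ in $L^2(0,1)$. The functional $\int_0^1\sqrt{(1-R)/2}$ is concave and continuous on $\{|R|\le1\}$, hence weakly upper semicontinuous.

Let $\mu$ be a maximizer and $g=g_\mu$. For $\mu'\in\mathcal M$ and $0<s\le1$, the function
\[
s^{-1}\Big(\sqrt{(1-s)g^2+sg_{\mu'}^2}-g\Big)
\]
has a nonpositive integral. It is at least $-1$, and it increases as $s\downarrow0$. We apply monotone convergence, first with $\mu'=0$ and then with $\mu'=\delta_\omega$. This shows that $g>0$ almost everywhere on $(0,1)$ and that $W=1/g$ satisfies
\begin{equation}\label{foc}
T:=\int_0^1W\,du\le2\kappa,\qquad
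S(\omega):=\int_0^1W(u)\sin^2(\omega u)\,du\le\kappa\quad(\omega\in\rR).
\end{equation}
Since $W$ is integrable, no bound $g(u)\le Cu$ can hold on $(0,1)$. By (\ref{gsq}),
\[
\kappa=\int_0^1Wg^2\,du=\int S\,d\mu+(1-|\mu|)\frac T2 .
\]
Comparison with (\ref{foc}) shows that $S=\kappa$ on the support of $\mu$, and that $|\mu|=1$ if $T<2\kappa$. Write
\[
\widehat W(\omega)=\int_0^1W(u)\cos(2\omega u)\,du=T-2S(\omega).
\]
As $\omega\to\infty$, $S(\omega)\to T/2$. If $T<2\kappa$, then $\mu$ would be a probability measure of compact support, and (\ref{gsq}) would give $g(u)\le Cu$. Hence $T=2\kappa$. It follows that $\widehat W\ge0$ and that $\mu$ is carried by the zeros of $\widehat W$. These are isolated, because $\widehat W$ is entire and $\widehat W(0)>0$.

Next, $|\mu|=1$. Otherwise $W$ is bounded, by (\ref{gsq}). Extend $W$ evenly, and by zero outside $[-1,1]$. A bounded integrable function with a nonnegative Fourier transform has an integrable transform, and so agrees almost everywhere with a continuous function. This is impossible, since $W\ge1$ on $(0,1)$ and $W=0$ beyond $1$. Finally, $\int\omega^2\,d\mu=\infty$, for otherwise again $g(u)\le Cu$.

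Now let $W$ be any positive integrable function on $(0,1)$ with $\widehat W\ge0$. For every $\mu'\in\mathcal M$ we have $\int_0^1WR_{\mu'}\,du=\int\widehat W\,d\mu'\ge0$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{dual}
\Phi(\mu')^2\le\int_0^1\frac{du}W\int_0^1Wg_{\mu'}^2\,du\le\frac12\int_0^1\frac{du}W\int_0^1W\,du.
\end{equation}
For $W=1/g$ the right hand side equals $\kappa^2$.

\subsection{Numerical bounds}
For an upper bound take $W(u)=u^{-\alpha}$, $0<\alpha<1$. The local minima of $\int_0^Xs^{-\alpha}\cos s\,ds$ in $X>0$ lie at $3\pi/2+2k\pi$ and increase with $k$. Thus $\widehat W\ge0$ if this integral is nonnegative at $X=3\pi/2$. The critical $\alpha$ is the Littlewood--Salem--Izumi constant $0.308\ldots$ \cite[Ch.~V]{Zygmund}. We check $\alpha=0.31$ directly. The integral is $X^{0.69}$ times the alternating series $\sum_k(-1)^kX^{2k}/[(2k)!\,(2k+0.69)]$. Its first eight terms are, to four decimals,
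\[
1.4493-4.1276+4.3811-2.2735+0.6940-0.1392+0.0197-0.0021.
\]
Their sum exceeds $0.001$, and the remainder is positive. So (\ref{dual}) gives $\kappa\le[2(1-0.31^2)]^{-1/2}<0.744$.

For a lower bound take $\mu=\frac23\delta_{3\pi/4}$. We have $\sqrt{1-z}=1-z/2-z^2/8-z^3/16-\cdots$, and the later coefficients lie in $[-5/128,0)$. The moments $\int_0^1\cos^k(3\pi u/2)\,du$ equal $-2/(3\pi)$, $1/2$, $-4/(9\pi)$ for $k=1,2,3$. They are negative for all odd $k$ and at most $3/8$ for even $k\ge4$. Therefore
\[
\sqrt2\,\Phi(\mu)\ge1+\frac2{9\pi}-\frac1{36}+\frac2{243\pi}-\frac5{128}\cdot\frac38\cdot\frac{16}{45}>1.04 .
\]
We have proved the following.

\begin{theorem}\label{th:spec}
The supremum in (\ref{kappa}) is attained, $0.735<\kappa<0.744$, and
\[
2\kappa^2=\min\Big\{\int_0^1W\,du\int_0^1\frac{du}W\ :\ 0<W\in L^1(0,1),\ \widehat W\ge0\Big\}.
\]
Every maximizing spectrum $\mu$ consists of infinitely many isolated lines and has $\int\omega^2\,d\mu=\infty$.
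\end{theorem}

\section{Competing trajectories and upper bounds}\label{sec:up}
We compare two trajectories of the signal that drift apart by the width of the lock region. The reduction to two hypotheses follows \cite{ZivZakai}. Averaging over pairs, with a positive definite weight, follows the bounds of Plotkin and Delsarte in coding theory \cite{Plotkin}, \cite{Delsarte}. Here the weight $W(u)$ becomes the time that the pair spends at half-separation $u$. This gives one separation path that works against every $h$.

\subsection{The separation path}
For the class $\cH$, let $\Gamma_0=\kappa$ and let $W=1/g$ be the weight in (\ref{foc}). For $\cP$, let $\Gamma_0=1/\sqrt2$ and $W=\sqrt2$. In both cases
\begin{equation}\label{weight}
W\ge1,\quad \int_0^1\frac{du}W=\Gamma_0,\quad T=\int_0^1W\,du\le2,\quad
\int_0^1W\sin^2(\omega u)\,du\le\Gamma_0.
\end{equation}
The last inequality holds for all $\omega$ in the first case and for $\omega\in\pi\mathbb Z$ in the second.

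Let $\theta:[0,T]\to[0,1]$ be the inverse of $u\mapsto\int_0^uW$, and extend it to $[0,2T]$ by $\theta(2T-r)=\theta(r)$. It is Lipschitz, with $|\dot\theta|=1/W(\theta)\le1$. For $m=1,2$ and Borel $\varphi\ge0$,
\begin{equation}\label{occ}
\int_0^{mT}\varphi(\theta(r))\,dr=m\int_0^1\varphi W\,du,\qquad\int_0^{mT}\dot\theta^2\,dr=m\Gamma_0.
\end{equation}
Put
\[
d_h(z,u,t)=\tfrac12[h(z+u,t)-h(z-u,t)],\qquad D(z,t)=\int_0^1W(u)|d_h(z,u,t)|^2\,du.
\]
Every bounded interval $I$ lies in an interval $I'$, with $|I'|\le|I|+2$, such that
\begin{equation}\label{planch}
\int_ID(z,t)\,dz\le\Gamma_0\int_{I'}|h(z,t)|^2\,dz\quad\mbox{for all }t.
\end{equation}
To see this for $\cH$, let $I'$ be the $1$-neighborhood of $I$ and replace $h$ by $h1_{I'}$, which leaves $D$ unchanged on $I$. The map $h\mapsto d_h(\cdot,u,t)$ multiplies the Fourier transform by $i\sin\omega u$, so Plancherel's identity and (\ref{weight}) give (\ref{planch}). For $\cP$, let $I'$ consist of whole periods and use Parseval's identity.

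Divide time into blocks of length $B=\eps^{-4}+\eps^{-2}+4$, and consider a block $[t_0,t_0+B]$. Let $\bar x$ be a Brownian motion with variance $\eps^2$ per unit time, started at an arbitrary point at time $t_0$. Let $s$ be independent of $\bar x$ and uniform on $t_0+\eps^{-4}+[0,\eps^{-2}]$. The energy of the pair $\bar x(t)\pm\theta(t-s)$ is
\begin{equation}\label{V}
V=\int_0^{mT}\Big[\dot\theta^2(r)+\big|d_h(\bar x(s+r),\theta(r),s+r)\big|^2\Big]\,dr.
\end{equation}
The times $s+r$ lie in $J=[t_0+\eps^{-4},t_0+B]$. For $t\in J$ the density of $\bar x(t)$ is at most $\eps^2\sqrt B\,p$, where $p$ is the density of $\bar x(t_0+B)$. Note that $\max p\le\eps$. The level sets $\{p>\lambda\}$ are intervals, and their lengths have integral $1$ in $\lambda$. Applying (\ref{planch}) and (\ref{power}) to each of them, we get
\[
\int_J\int_{\rR}p(z)D(z,t)\,dz\,dt\le\Gamma_0\,[1+(2+\ell)\eps]\,(\eps^{-2}+4+\ell).
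\]
The density of $s$ is $\eps^2$, and $\eps^2\sqrt B=1+O(\eps^2)$. So (\ref{occ}) gives
\begin{equation}\label{EV}
EV\le m\Gamma_0+m\,\eps^2\cdot\eps^2\sqrt B\int_J\int_{\rR}pD\,dz\,dt\le2m\Gamma_0+C\eps.
\end{equation}
Throughout this section $C$ denotes constants that depend only on $\ell$.

\subsection{Causal estimators}\label{sec:causal}
Take $m=1$ and condition on $(x,y)$ up to the beginning $t_0$ of a block. Put $\vartheta(t)=\theta(t-s)$ on $[s,s+T]$ and $\vartheta(t)=0$ before $s$. Under a reference measure $Q$, let $\bar w,\bar\nu$ be standard Brownian motions, independent of each other and of $s$. Continue the given past up to time $s+T$ by
\begin{equation}\label{Q}
d\bar x=\eps\,d\bar w,\qquad dy=\tfrac12(h^++h^-)\,dt+\eps\,d\bar\nu,\qquad h^\pm=h(\bar x\pm\vartheta,t).
\end{equation}
Define
\begin{equation}\label{Z}
M=\int_s^{s+mT}\Big[-\dot\vartheta\,d\bar w+\tfrac12(h^+-h^-)\cdot d\bar\nu\Big],\qquad
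Z^\pm=\exp\Big\{\pm\frac M\eps-\frac V{2\eps^2}\Big\}.
\end{equation}
The integrands are bounded, and the quadratic variation of $M$ is $V$. By Girsanov's theorem, applied for each value of $s$, we have $E_QZ^\pm=1$, and under $Z^\pm dQ$ the pair $(\bar x\pm\vartheta,y)$ obeys (\ref{model}). Since $E_Q|M|\le(E_QV)^{1/2}$, Jensen's inequality gives
\begin{equation}\label{jensen}
E_Q\min(Z^+,Z^-)\ge\exp\Big\{-\frac{E_QV}{2\eps^2}-\frac{(E_QV)^{1/2}}\eps\Big\}.
\end{equation}
By (\ref{EV}), this is at least
\[
q_m=\exp\{-m\Gamma_0/\eps^2-C/\eps\}.
\]

The estimate $\hat x(s+T)$ is determined by $s$ and $y_0^{s+T}$, and it is at distance at least $1$ from one of the two points $\bar x(s+T)\pm1$. Adding the error probabilities under $Z^+dQ$ and $Z^-dQ$, we find
\[
2\Pr\{|e(s+T)|\ge1\,|\,x_0^{t_0},y_0^{t_0}\}\ge E_Q\min(Z^+,Z^-)\ge q_1.
\]
With independent choices of $s$ in successive blocks, $\Pr\{\tau>NB\}\le(1-q_1/2)^N$. Hence $E\tau\le2B/q_1$.

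\subsection{Noncausal estimators}
Here later measurements must not reveal which trajectory was followed. Fix $N$ and choose independent times $s_1,\ldots,s_N$ in the first $N$ blocks, as above.

For $\cH$, take $m=2$, and let $\vartheta_k(t)=\theta(t-s_k)$ on $[s_k,s_k+2T]$ and $\vartheta_k=0$ elsewhere. For $\cP$, take $m=1$, and let $\vartheta_k$ equal $0$ before $s_k$, $\theta(t-s_k)$ on $[s_k,s_k+T]$, and $1$ afterwards. For $\eta\in\{\pm1\}^N$ put
\[
x^\eta=\bar x+\sum_{k=1}^N\eta_k\vartheta_k,\qquad \bar x=\eps\bar w.
\]
In block $k$,
\[
h(x^\eta(t),t)=h(\bar x(t)+c_k+\eta_k\vartheta_k(t),t)=:h_k^{\eta_k}(t).
\]
Here $c_k=0$ for $\cH$. For $\cP$ we take $c_k=k-1$, because $\sum_{j<k}\eta_j\equiv k-1$ modulo $2$. In both cases $h_k^+=h_k^-$ outside $[s_k,s_k+mT]$, and after block $N$ the function $h(x^\eta(t),t)$ does not depend on $\eta$.

Under $Q$, let the drift of $y$ be the average of $h(x^\eta(t),t)$ over $\eta$, for all $t\ge0$. Define $Z_k^\pm$ in block $k$ as in (\ref{Z}), with $\bar x+c_k$ in place of $\bar x$. Given the times $s_k$, under $\prod_kZ_k^{\eta_k}\,dQ$ the pair $(x^\eta,y)$ obeys (\ref{model}) on the whole half-line. The events
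\[
A_\eta=\{|x^\eta(s_k+T)-\hat x(s_k+T)|<1,\ k=1,\ldots,N\}
\]
are disjoint: if $k$ is the first index at which two sign vectors differ, their trajectories are at distance $2$ at time $s_k+T$. Therefore
\[
2^N\Pr\{\tau>NB\}\le\sum_\eta E_Q\Big[1_{A_\eta}\prod_kZ_k^{\eta_k}\Big]\le E_Q\prod_k\max(Z_k^+,Z_k^-).
\]
Now $\max(Z_k^+,Z_k^-)=Z_k^++Z_k^--\min(Z_k^+,Z_k^-)$. By (\ref{EV}) and (\ref{jensen}), its conditional mean, given the first $k-1$ blocks, is at most $2-q_m$. Thus $\Pr\{\tau>NB\}\le(1-q_m/2)^N$ and $E\tau\le2B/q_m$. Since $\log 2B\le C/\eps$, we obtain the following bounds.

\begin{theorem}\label{th:up}
There is a constant $C$, depending only on $\ell$, such that in the model (\ref{model}), for all $0<\eps\le1$,
\[
E\tau\le\exp\{\Gamma/\eps^2+C/\eps\}
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $h\in\cP$, any estimator, and $\Gamma=1/\sqrt2$;
\item[(b)] $h\in\cH$, any causal estimator, and $\Gamma=\kappa$;
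\item[(c)] $h\in\cH$, any estimator, and $\Gamma=2\kappa$.
\end{enumerate}
\end{theorem}

\section{The discrete process and matching estimators}\label{sec:low}
Let $\mu=\sum_i\mu_i\delta_{\omega_i}$ be a finitely supported probability measure, and now let $g=g_\mu$. The vector
\[
f(x)=\big(\sqrt{\mu_i}\cos\omega_ix,\ \sqrt{\mu_i}\sin\omega_ix\big)_i\in\rR^n
\]
satisfies $|f|=1$ and $|f(x+u)-f(x-u)|=2g(u)$. Both $f$ and $g$ are Lipschitz, with a constant $\Lambda$.

In case (a) we take $\mu$ from (\ref{comb}). Then $f$ has period $2$, $g>0$ on $(0,1)$, and $\Phi(\mu)$ is as close to $1/\sqrt2$ as we wish. In cases (b) and (c) we take $\Phi(\mu)$ close to $\kappa$, with some mass at each of the frequencies $1$ and $\sqrt2$. Then $g>0$ on $(0,\infty)$ and $\int_0^\infty g=\infty$.

Divide time into slots $[j\Delta,(j+1)\Delta)$, where $\Delta\le\min(1,\ell/2)$ will be small but independent of $\eps$. Put $x_j=x(j\Delta)$. Call slot $j$ \emph{quiet} if $|x(t)-x_j|\le2\sqrt\Delta$ throughout it. By the reflection principle, a slot fails to be quiet with probability at most $2\exp\{-2/\eps^2\}$.

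Let $c(s)=(\sqrt2\sin2\pi ks)_{k=1}^n$ and use the scalar measurement function
\begin{equation}\label{scalar}
h(x,t)=f(x)\cdot c(t/\Delta).
\end{equation}
For each $x$ its mean square over a slot is $1$, so (\ref{power}) holds. For $j\ge1$ the receiver forms
\begin{equation}\label{Y}
Y_j=\frac1\Delta\int_{j\Delta}^{(j+1)\Delta}c(t/\Delta)\,dy(t)=F(x_{j-1},x_j)+r_j+\frac{\eps}{\sqrt\Delta}\,G_j.
\end{equation}
Here $F(x_{j-1},x_j)=f(x_j)$; the first argument is needed only in Section~\ref{sec:mem}. The $G_j$ are independent standard Gaussian vectors, independent of $x$. By Bessel's inequality, $|r_j|\le2\Lambda\sqrt{2n\Delta}$ in a quiet slot. The same representation holds for the vector measurement $h=f$, with $Y_j$ the increment of $y$ over the slot divided by $\Delta$.

\subsection{The estimator and its MTLL}\label{sec:est}
We keep all trajectories whose noise energy in every window is below a threshold, and take the center of the resulting set. This is the set-membership principle of \cite{Schweppe}, \cite{BR}. For a sequence $\xi_0=0,\xi_1,\xi_2,\ldots$ define
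\[
\cE_j(\xi)=\frac\Delta2\Big(v_j^2+|Y_j-F(\xi_{j-1},\xi_j)|^2\Big),\qquad v_j=\frac{\xi_j-\xi_{j-1}}\Delta.
\]
Given $\gamma>0$ and an integer $N$, call a finite sequence \emph{admissible} if every sum of $\cE_j(\xi)$ over at most $N$ consecutive indices is less than $\gamma$.

Let $\xi,\xi'$ be admissible sequences of the same length. Put $u_j=(\xi_j-\xi_j')/2$ and $\bar\cE_j=[\cE_j(\xi)+\cE_j(\xi')]/2$. The window sums of $\bar\cE_j$ are also less than $\gamma$. Whatever the value of $Y_j$,
\begin{equation}\label{pair}
\bar\cE_j\ge\frac\Delta4\big(v_j^2+(v_j')^2\big)+\frac\Delta8\,|F(\xi_{j-1},\xi_j)-F(\xi'_{j-1},\xi'_j)|^2.
\end{equation}
The first term is at least $(u_j-u_{j-1})^2/(2\Delta)$, and the second equals $\Delta g^2(u_j)/2$. Consequently,
\begin{equation}\label{three}
\bar\cE_j\ge\frac{(u_j-u_{j-1})^2}{2\Delta},\qquad
\bar\cE_j\ge\lambda\Delta g^2(u_j),\qquad
\bar\cE_j\ge\psi(u_j)|u_j-u_{j-1}|-\zeta\Delta,
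\end{equation}
with $\lambda=1/2$, $\psi=g$, $\zeta=0$. For later use we argue from (\ref{three}) for any $\lambda>0$, any even $\Lambda$-Lipschitz $\psi\ge0$, and small $\zeta\ge0$.

The integral of $\psi$ between $u_{j-1}$ and $u_j$ is at most $\psi(u_j)|u_j-u_{j-1}|+\Lambda(u_j-u_{j-1})^2/2$ in absolute value. So, over at most $N$ consecutive indices,
\begin{equation}\label{length}
\sum_j\Big|\int_{u_{j-1}}^{u_j}\psi\,du\Big|\le\gamma(1+\Lambda\Delta)+\zeta N\Delta.
\end{equation}

\medskip\noindent\emph{Causal case.} Let $\gamma<\int_0^1\psi$. Choose $0<\delta<b<1$ with $\int_\delta^b\psi>\gamma$, and set
\[
H=\frac\gamma{\lambda\min_{[\delta,b]}g^2},\qquad N=\lceil H/\Delta\rceil.
\]
By the second inequality in (\ref{three}), there cannot be $N$ consecutive indices with $\delta\le|u_j|\le b$. Suppose that $j$ is the first index with $|u_j|\ge b$, and let $i<j$ be the last earlier index with $|u_i|\le\delta$. Then $j-i\le N$, and (\ref{length}) gives
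\[
\int_\delta^b\psi\,du\le\gamma(1+\Lambda\Delta)+\zeta(H+1).
\]
This is false when $\Delta$ and $\zeta$ are small enough, since $H$ does not depend on them. Thus $|u_j|<b$ for all $j$. The set $X_j$ of values $\xi_j$ of admissible sequences $(\xi_0,\ldots,\xi_j)$ therefore has diameter at most $2b$.

\medskip\noindent\emph{Noncausal case (c).} Here $\psi=g$ and $\zeta=0$, and we let $\gamma<2\int_0^1g$. Choose $0<\delta<b<1<b'$ with $2\int_\delta^bg>\gamma$ and $\int_\delta^{b'}g>\gamma$. Define $H$ and $N$ with $b'$ in place of $b$. For small $\Delta$, the preceding argument gives $|u_j|<b'$ for all $j$. Hence every run of indices with $|u_j|>\delta$ has length less than $N$.

Suppose that two admissible sequences, defined up to index $j+N$, have $|u_j|\ge b$. Then there are $i<j<i'$ with $i'-i\le N$ and $|u_i|,|u_{i'}|\le\delta$. Now (\ref{length}) gives $2\int_\delta^bg\le\gamma(1+\Lambda\Delta)$, which is false for small $\Delta$. In this case we let $X_j$ be the set of values $\xi_j$ of admissible sequences $(\xi_0,\ldots,\xi_{j+N})$. Its diameter is again at most $2b$.

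\medskip
In both cases put $z_j=(\inf X_j+\sup X_j)/2$, with $z_j=0$ if $X_j$ is empty or $j\le0$. Admissibility is an open condition, so rational sequences determine $z_j$, and $z_j$ is a Borel function of the data. Let $\hat x$ be the piecewise linear function with
\[
\hat x((j+2)\Delta)=z_j.
\]
It is causal in the first case and a fixed-lag smoother in the second. Take $\Delta$ so small that $b+6\sqrt\Delta<1$. If the true sequence $(x_j)$ is admissible over the range that defines $X_j$, then $|z_j-x_j|\le b$. For $t$ in slot $j+1$, the estimate $\hat x(t)$ lies between $z_{j-1}$ and $z_j$. So, as long as the true sequence is admissible and the slots are quiet,
\[
|e(t)|\le b+6\sqrt\Delta<1.
\]

It remains to bound the probability that the true sequence is not admissible. On a window of $N$ quiet slots, (\ref{Y}) and the triangle inequality give
\[
\Big(2\sum_j\cE_j(x)\Big)^{1/2}\le\eps\chi+\sqrt{H+1}\,\max_j|r_j|,
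\]
where $\chi^2=\sum_j[(x_j-x_{j-1})^2/(\eps^2\Delta)+|G_j|^2]$ is a chi-square variable with $N(n+1)$ degrees of freedom. Given $0<\gamma'<\gamma$, take $\Delta$ so small that the last term is at most $\sqrt{2\gamma}-\sqrt{2\gamma'}$. All parameters are now fixed, independently of $\eps$. A window of quiet slots can violate admissibility only if $\chi^2\ge2\gamma'/\eps^2$, an event of probability $\exp\{-(\gamma'+o(1))/\eps^2\}$. Since $\gamma'<2$, a union bound over slots and windows gives, uniformly in the integer $k$,
\[
\Pr\{\tau\le k\Delta\}\le(k+2N+2)\exp\{-(\gamma'+o(1))/\eps^2\}.
\]
Choosing $k$ to make this about $1/2$, we get
\begin{equation}\label{lower}
\liminf_{\eps\to0}\eps^2\log E\tau\ge\gamma'.
\end{equation}
Here $\gamma'$ is arbitrarily close to $\Phi(\mu)$ in the causal case and to $2\Phi(\mu)$ in case (c). Together with Theorem~\ref{th:up}, this proves our main result.

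\begin{theorem}\label{th:main}
For every $\ell>0$, in each of the cases (a), (b), (c) of Theorem~\ref{th:up},
\[
\lim_{\eps\to0}\eps^2\log\sup_{h,\hat x}E\tau=\Gamma.
\]
Every exponent below $\Gamma$ is achieved by a smooth $h$ and an estimator with continuous trajectories, both independent of $\eps$. The function $h$ can be taken either scalar, or vector valued and independent of time with $|h|=1$. The estimator is causal in (a) and (b), and has a fixed lag in (c).
\end{theorem}

\subsection{Measurements with memory or feedback}\label{sec:mem}
Replace $h(x(t),t)$ in (\ref{model}) by a nonanticipating Borel functional $U(t,x_0^t,y_0^t)$ with $|U|\le1$. By Girsanov's theorem the system has a weak solution, unique in law. This class includes peak-limited measurements of the error $x-\hat x$ of a causal estimator, the type of measurement considered in \cite{ZZ}.

Repeat the argument of Section~\ref{sec:causal} with blocks of length $1$, $s=t_0$, $T=1$, $\vartheta(t)=t-t_0$, and $h^\pm=U(t,(\bar x\pm\vartheta)_0^t,y_0^t)$. The system (\ref{Q}) is now understood in the weak sense. The quadratic variation $V$ of $M$ is at most $2$. So (\ref{jensen}) gives, for every causal estimator,
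\begin{equation}\label{upmem}
E\tau\le2\exp\{1/\eps^2+\sqrt2/\eps\}.
\end{equation}
With feedback, the relay loop $\hat x=y$, $U={\rm sign}(x-\hat x)$ attains this exponent, by (\ref{pll}) with $\Psi(e)=|e|$.

Feedback can be replaced by two samples of memory. The idea is to send the velocity of the signal by pulse-width modulation. Let $P$ be the distribution function of the triangular density $(1-|v|)_+$. Integrating $P'(v)\ge1-|v|$ gives
\begin{equation}\label{tri}
|P(v)-P(v')|\ge|v-v'|-\tfrac12\big(v^2+(v')^2\big).
\end{equation}
Fix $0<\beta<1/2$ and an integer $K$. Send $0$ in slot $0$. Split each slot $j\ge1$ into two parts of length $\beta\Delta$ and $K$ parts of length $(1-2\beta)\Delta/K$. In the first two parts send $\cos x_j$ and $\sin x_j$. In the $i$-th of the remaining parts send $2\phi_i((x_j-x_{j-1})/\Delta)-1$, where
\[
\phi_i(v)=\min\{1,(KP(v)-i+1)_+\}.
\]
This input is scalar, does not depend on $y$, and satisfies $|U|\le1$. Let the components of $c$ be the indicators of the $K+2$ parts, normalized in $L^2(0,1)$ and extended periodically. Then (\ref{Y}) holds with $r_j=0$ and a continuous $F$.

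The numbers $|\phi_i(v)-\phi_i(v')|$ lie in $[0,1]$ and have sum $K|P(v)-P(v')|$. At most two of them differ from $0$ and $1$, so the sum of their squares is at least $K|P(v)-P(v')|-1/2$. The last term of (\ref{pair}) is therefore at least
\[
\frac{\beta\Delta}2\sin^2u_j+(1-2\beta)\Delta\Big(\frac{|P(v_j)-P(v_j')|}2-\frac1{4K}\Big)_+ .
\]
Use (\ref{tri}) and $\Delta|v_j-v_j'|/2=|u_j-u_{j-1}|$. The first term of (\ref{pair}) absorbs the quadratic terms of (\ref{tri}), and we obtain (\ref{three}) with
\[
g(u)=|\sin u|,\qquad\lambda=\beta/2,\qquad\psi=1-2\beta,\qquad\zeta=1/(4K).
\]
For any $\gamma<1-2\beta$, the causal construction of Section~\ref{sec:est} applies once $K$ is large and $\Delta$ is small. It gives (\ref{lower}) for every $\gamma'<\gamma$. Since $\beta$ is arbitrary, we conclude as follows.

\begin{theorem}
For nonanticipating measurements with $|U|\le1$, every causal estimator satisfies (\ref{upmem}). The relay loop attains the exponent $1$. Every exponent below $1$ is achieved without feedback, by a scalar measurement that depends on time and on two past samples of the signal.
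\end{theorem}

\section{Discussion}
For a Brownian signal, Theorem~\ref{th:main} determines how much the small-noise MTLL exponent can be improved by any choice of estimator and of measurement function $h(x,t)$ of given power. The bounds cover the MNE filter and do not depend on the optimality claim of \cite{FS}. A gain of $12$ dB over the standard PLL would require an exponent of about $8/\pi\approx2.55$. The largest exponent is $1/\sqrt2$ for phase measurements, and it is below $1.49$ for arbitrary $h(x,t)$ and noncausal estimators. These statements concern the first exit time from the lock interval, as in \cite{FS}. The count of completed slips in \cite{EBS} is a different quantity.

Among causal systems with $h\in\cH$, the tuned PLL is close to optimal but not optimal. Its exponent $0.7246\ldots$ is below $\kappa$ by between $0.12$ and $0.23$ dB. Orthogonal signaling, which is optimal in the problem of \cite{Merhav}, corresponds here to $R_\mu=0$ and has $\Phi=1/\sqrt2$, less than a single tuned sinusoid. By Theorem~\ref{th:spec}, the extremal spectrum has infinitely many lines and infinite mean square bandwidth. Larger gains come from changing the structure of the system. A fixed lag raises the optimal exponent from $\kappa$ to $2\kappa$, and memory at the transmitter raises the causal exponent from $\kappa$ to $1$. Under the peak constraint, feedback adds nothing further to that exponent.

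We have not found a closed form for $\kappa$, nor the optimal pre-exponential factors. The averaging in Section~\ref{sec:up} uses the translation invariance of the signal, and the joint problem for a general drift remains open.

\end{document}
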